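# The Normalized Maximum Likelihood for Rough Models: Gaussian Equivalence and the Price of Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Rissanen's expansion gives the Normalized Maximum Likelihood (NML) complexity of a smooth model up to $o(1)$. We ask what replaces it when the likelihood has kinks or cusps that move with the data. We prove that, up to $o(1)$, the complexity depends only on the Hellinger distances within the model and equals the complexity of a Gaussian location model with those distances. The only hypothesis is an entropy bound for the log-densities in the uniform norm. It holds for every compact parametric model with a uniformly Hölder log-likelihood, identifiable or not, and for many infinite-dimensional models. It follows that Lipschitz kinks cost nothing, a square-root cusp costs an extra $\frac12\log\log N$, and a sharper cusp changes the coefficient of $\log N$ and brings in Pickands' constant. A version with a power-saving error holds for every entropy exponent below 2. It gives the exact leading constant of the minimax regret for densities with a Lipschitz square root.

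**Index Terms—** Universal coding, Minimum Description Length, Normalized Maximum Likelihood, stochastic complexity, non-smooth models, Wills functional, Pickands' constant.

## I. Introduction

The Minimum Description Length principle charges a model $\mathcal P$ its minimax regret. For $N$ independent observations this is $\log C_N(\mathcal P)$, where

$$C_N(\mathcal P)=\int\sup_{p\in\mathcal P}\prod_{i=1}^Np(x_i)\,d\nu^N(x)$$

normalizes the NML distribution [1], [2]. For a smooth model with $k$ parameters, Rissanen [3] showed that

$$\log C_N=\frac k2\log\frac N{2\pi}+\log\int_\Theta\sqrt{\det\mathcal I(\theta)}\,d\theta+o(1).\tag{1}$$

Takeuchi and Barron [4] give a general modern treatment of smooth families. Building on the coarea method of Suzuki et al. [5], Lau and Choi [6] recently considered non-smooth estimators. They argue that (1) survives, with no $\log\log N$ correction, by removing a thin tube around a fixed set of kinks in $\Theta$ and applying the smooth theory outside it [6, Sec. III-B].

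In least absolute deviation regression or hinge-loss classification, however, every observation places its own kink in the likelihood, and no fixed tube contains them all. If the kinks are sharpened to cusps, the Fisher information can be infinite. What do such singularities cost, and what does $\log C_N$ depend on when there is no Fisher information?

We show that one formula covers all these cases. Let $\xi$ be the centered Gaussian field on $\mathcal P$ with covariance $\mathbb E\,\xi_p\xi_q=\int\sqrt{pq}\,d\nu$. Under an entropy condition alone,

$$\log C_N(\mathcal P)=\log\mathbb E\exp\Big(2\sqrt N\,\sup_{p\in\mathcal P}\xi_p\Big)-2N+o(1).\tag{2}$$

Earlier results of comparable generality are much coarser. Entropy methods bound the regret up to constant factors at best [7]–[9], and Hellinger geometry controls the average redundancy to a similar accuracy [10]. Mourtada [11] identified the regret of Gaussian location models with the logarithm of the Wills functional and proved that it is a metric invariant. Formula (2) carries his theory over to non-Gaussian sampling. The Gaussian model in (2) is the one in Nussbaum's asymptotic equivalence theorem [12], but that theorem concerns bounded losses and does not control the divergent quantity $C_N$. For cusps, the limit theory of estimators is classical [13], [14], and Bayes redundancies of non-regular models were expanded in [15]. We know of no corresponding expansion of the minimax regret.

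Our contributions are:

1. We prove (2), together with a bound valid for every $N$ and a version for larger nonparametric classes (Theorem 1).
2. We prove (1) for Lipschitz likelihoods, with no condition on the estimator, on identifiability, or on the location of the kinks. The Jeffreys volume becomes a Hausdorff measure (Theorem 2).
3. We find the expansion to $o(1)$ for cusps (Theorem 3), and the exact leading term for a class of Lipschitz densities (Theorem 4).
4. We show that (2) can fail if the likelihood jumps or the entropy grows too fast (Section IV).

**Notation and Metrics:** A model $\mathcal P$ is a set of strictly positive probability densities with respect to a $\sigma$-finite measure $\nu$. Put $u_p=2\sqrt p\in L^2(\nu)$ and

$$d(p,q)=\|u_p-u_q\|_2,\qquad D(p,q)=\sup_x|\log p(x)-\log q(x)|.$$

Since $|u_p-u_q|\le\frac12(\sqrt p+\sqrt q)\,|\log (p/q)|$, we have $d\le D$. Let $H(a)$ be the logarithm of the least number of sets of $D$-diameter at most $a$ that cover $\mathcal P$. Lebesgue measure is written $|\cdot|$, and $\mathcal H^k$ is Hausdorff measure.

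## II. A Gaussian Framework for Non-Smooth NML

We first state the equivalence theorem. Its proof replaces the observations by Gaussian ones, one at a time, inside a smoothed maximum. This use of Lindeberg's method follows [16], [17]. Here we need a small *relative* error in a divergent integral, so we smooth at every scale and estimate the errors under a measure tilted by the maximum itself.

### A. The Wills Functional and the Equivalence Theorem

**Definition 1 (Gaussian Complexity).** Let $G$ be the isonormal Gaussian process on a Hilbert space. The Wills functional of a subset $A$ is

$$W(A)=\sup_{A'\subset A\text{ finite}}\mathbb E\max_{a\in A'}e^{G(a)-\|a\|^2/2}.$$

For a model, put $W_N(\mathcal P)=W(\{\sqrt Nu_p:p\in\mathcal P\})$.

Since $\|u_p\|=2$, formula (2) says that $C_N/W_N\to1$. The functional $W$ is subadditive over unions and multiplicative over orthogonal sums. The applications use three further facts [11], [18].

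- **(W1)** $W$ does not increase under 1-Lipschitz maps [11, Thm. 4.1].
- **(W2)** For compact $A\subset\mathbb R^k$, $W(A)=(2\pi)^{-k/2}\int e^{-\operatorname{dist}(y,A)^2/2}dy$. Hence $(2\pi/N)^{k/2}W(\sqrt NA)\to|A|$.
- **(W3)** For compact convex $A$ with intrinsic volumes $V_j(A)$, $W(A)=\sum_{j\ge0}(2\pi)^{-j/2}V_j(A)$.

**Theorem 1 (Gaussian Equivalence of Stochastic Complexity).** *Let $\mathcal P$ have $D$-diameter at most $D_0$, where $D_0\ge1$, and put*

$$J=\int_0^{D_0}H(a)\,a^{-2/3}\,da.$$

*(a) For every $N$, $|\log C_N-\log W_N|\le cJ$, where $c$ depends only on $D_0$.*

*(b) If $J<\infty$, then $\log C_N=\log W_N+o(1)$.*

*(c) If $H(a)=O(a^{-\rho})$ with $\frac13<\rho<2$, then*

$$\log C_N=\log W_N+O\big(N^{(3\rho-1)/(3\rho+4)}\big).$$

Part (b) covers every entropy exponent $\rho<\frac13$. The error in (c) is smaller by a power of $N$ than $N^{\rho/(\rho+2)}$, the order of the classical regret bound for such classes [7], [8].

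**Remark 1 (Hellinger Invariance).** By (b) and (W1), two models with $J<\infty$ that are isometric for the Hellinger distance have the same minimax regret up to $o(1)$, even if their sample spaces differ.

### B. A Multiscale Substitute for the Maximum

We may assume that $H(a)<\infty$ for all $a>0$. Both $C_N(\mathcal P)$ and $W_N(\mathcal P)$ are then suprema of their values on finite submodels $\mathcal Q\subset\mathcal P$. We fix such a $\mathcal Q$ and prove bounds that do not depend on it. We also fix $p_0\in\mathcal P$ and a number $K\ge1$. Constants $c$ depend only on $D_0$, and constants $c_K$ only on $D_0$ and $K$.

An *observation* is a random vector $\ell\in\mathbb R^{\mathcal Q}$ of one of two kinds:

$$\text{real: }\ \ell_p=\log\frac{p(x)}{p_0(x)},\ \ x\sim p_0;\qquad\text{Gaussian: }\ \ell_p=G(u_p)-2.$$

In both cases $\mathbb Ee^{\ell_p}=1$. The *likelihood vector* of several independent observations is the coordinatewise product $w$ of their vectors $e^\ell$. For $N$ real observations $\mathbb E\max w=C_N(\mathcal Q)$, and for $N$ Gaussian ones $\mathbb E\max w=W_N(\mathcal Q)$.

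Let $b_l=2^{-l}D_0$. Let $\mathcal T_l$ be the common refinement of optimal partitions of $\mathcal P$ at the scales $b_0,\dots,b_l$, and put $h_l=\log\#\mathcal T_l$. Then $\mathcal T_0=\{\mathcal P\}$ and $h_l\le\sum_{j\le l}H(b_j)$, so

$$\sum_{l\ge1}2^{-l/3}h_l\le cJ.\tag{3}$$

The cells that meet $\mathcal Q$ form a tree. Put $\beta_0=1$ and $\beta_l=K2^{l/3}$ for $l\ge1$. For $w\in(0,\infty)^{\mathcal Q}$, set $F_v(w)=w_p$ if $v\cap\mathcal Q=\{p\}$, and otherwise define recursively

$$F_v(w)=\Big(\sum_{v'\text{ child of }v}F_{v'}(w)^{\beta_{l+1}}\Big)^{1/\beta_{l+1}},\qquad v\in\mathcal T_l.$$

Nested norms of this kind are familiar from Ruelle's cascades [19]. The root function $F$ is convex, increasing and homogeneous of degree one, and

$$\max w\le F(w)\le e^{\sum_lh_l/\beta_l}\max w\le e^{cJ/K}\max w.\tag{4}$$

Given $w$, descend from the root by moving from $v\in\mathcal T_l$ to a child $v'$ with probability $(F_{v'}/F_v)^{\beta_{l+1}}$. This selects a random $p\in\mathcal Q$, and $\langle\cdot\rangle$ denotes the average over it. Let $\langle\cdot\rangle_l$ denote the average over a pair $(p,q)$ whose descents coincide down to level $l$ and continue independently. Finally, put

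$$\tau(p,q)=\int|\log (p/q)|^3\,p_0\,d\nu.$$

**Lemma 1 (Effect of One Observation).** *For every $w$ and either kind of observation,*

$$\bigg|\frac{\mathbb EF(we^\ell)}{F(w)}-1-\frac14\sum_{l\ge0}(\beta_{l+1}-\beta_l)\langle d^2\rangle_l\bigg|\le c_K\sum_{l\ge0}\beta_{l+1}^2\langle\tau\rangle_l.$$

The proof is a third-order Taylor expansion, given in Appendix A. The main term is the same for both kinds of observation, so it remains to control $\langle\tau\rangle_l$.

### C. Near-Ties in the Likelihood

The next lemma shows that two densities competing for the maximum have $\tau=o(1/N)$ on average. It takes the place of the consistency and identifiability assumptions of the smooth theory.

**Lemma 2 (Third Moments of Near-Ties).** *Let $w$ be the likelihood vector of $N-1$ independent observations, each real or Gaussian, and put $\tilde{\mathbb E}Y=\mathbb E[F(w)Y]/\mathbb EF(w)$. Then, for all $l\ge0$,*

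$$N\,\tilde{\mathbb E}\langle\tau\rangle_l\le c\sum_{j>l}b_j\,t_j(N).$$

*Here $t_j(N)\le5h_j$, and $t_j(N)\to0$ as $N\to\infty$ for each $j$. These numbers do not depend on $\mathcal Q$, on $K$, or on the kinds of the observations.*

*Proof.*

*1. Separation of two cells.* Choose a representative $p_v$ in each $v\in\mathcal T_j$, and let

$$I_v(x)=\big[e^{-b_j}u_{p_v}(x),\ e^{b_j}u_{p_v}(x)\big].$$

For $v,v'\in\mathcal T_j$, let $g(x)$ be the point of the interval $I_v(x)-I_{v'}(x)$ nearest to $0$, and put $s_{vv'}=\|g\|_2^2/8$. If $p\in v$ and $q\in v'$, then $u_p\in I_v$ and $u_q\in I_{v'}$. Therefore $s_{vv'}\le1$, and pointwise

$$(u_p-u_q)\,g\ge g^2,\qquad p_0\,\big(|\log (p/q)|-6b_j\big)_+^2\le c\,g^2.\tag{5}$$

For the second inequality, note that any $y\in I_v$ and $y'\in I_{v'}$ are at least $\sqrt{p_0}/c$ and satisfy $2|\log(y/y')|\ge|\log(p/q)|-6b_j$.

Write $s_j(p,q)=s_{vv'}$. If $0<y\le b_l$, there is a $j>l$ with $12b_j\le y<24b_j$, and for this $j$ we have $y^3\le96\,b_j(y-6b_j)^2$. Thus, when $p$ and $q$ share a cell of $\mathcal T_l$,

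$$\tau(p,q)\le c\sum_{j>l}b_j\,s_j(p,q).\tag{6}$$

*2. Each observation reduces the overlap.* This step adapts the classical tensorization of Hellinger affinities between convex sets [20, Ch. 16]. Let $\Phi$ and $\Phi'$ be positive, nondecreasing, 1-homogeneous functions of the coordinates in $v$ and in $v'$, respectively. We claim that, for every fixed positive vector $z$,

$$\mathbb E\sqrt{\Phi(ze^\ell)\Phi'(ze^\ell)}\le e^{-s_{vv'}}\sqrt{\mathbb E\Phi(ze^\ell)\,\mathbb E\Phi'(ze^\ell)}.\tag{7}$$

For a real observation, $p_0\Phi(ze^\ell)$ is within a factor $e^{b_j}$ of $\Phi(z)p_v$. Its normalization $r$ is therefore a density within a factor $e^{2b_j}$ of $p_v$, so $u_r\in I_v$. Likewise $u_{r'}\in I_{v'}$. Hence $\int\sqrt{rr'}\,d\nu=1-d(r,r')^2/8\le1-s_{vv'}$, which gives (7).

For a Gaussian observation, the Cameron–Martin formula, monotonicity and homogeneity give

$$\mathbb E\big[\Phi\,e^{-G(g)/2}\big]\le\exp\Big(\tfrac18\|g\|^2-\tfrac12\inf_{p\in v}\textstyle\int u_pg\,d\nu\Big)\,\mathbb E\Phi,$$

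$$\mathbb E\big[\Phi'e^{G(g)/2}\big]\le\exp\Big(\tfrac18\|g\|^2+\tfrac12\sup_{q\in v'}\textstyle\int u_qg\,d\nu\Big)\,\mathbb E\Phi'.$$

The Cauchy–Schwarz inequality and (5) now give (7).

The function $z\mapsto\mathbb E\Phi(ze^\ell)$ has the same properties as $\Phi$, so (7) can be iterated over the observations. Starting from $F_v,F_{v'}\le F$, we obtain

$$\mathbb E\sqrt{F_v(w)F_{v'}(w)}\le e^{-(N-1)s_{vv'}}\,\mathbb EF(w).$$

*3. Union bound.* Every $\beta_l$ is at least 1, so a descent visits $v$ with probability at most $F_v/F$. Therefore

$$\tilde{\mathbb E}\langle\mathbf 1\{p\in v,\,q\in v'\}\rangle_l\le\frac{\mathbb E\min(F_v,F_{v'})}{\mathbb EF}\le e^{1-Ns_{vv'}}.$$

It follows that $Ns_j$ exceeds $y$ with probability at most $e^{2h_j+1-y}$, so its mean is at most $2h_j+2$. This is at most $5h_j$ unless $h_j=0$, in which case $s_j=0$. Hence $N\tilde{\mathbb E}\langle s_j\rangle_l$ is at most

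$$t_j(N)=\min\Big\{5h_j,\ \sum_{v,v'\in\mathcal T_j}Ns_{vv'}\,e^{1-Ns_{vv'}}\Big\}.$$

Each term of this finite sum tends to zero as $N\to\infty$. Inserting the bound in (6) proves the lemma. ∎

### D. Proof of Theorem 1

*1. Parts (a) and (b).* Assume $J<\infty$. Let $Z_n$ be the mean of $F$ at the likelihood vector of $n$ real and $N-n$ Gaussian observations. Let $w$ be the likelihood vector of the $N-1$ observations common to $Z_{n-1}$ and $Z_n$. By Jensen's inequality, both quantities are at least $\mathbb EF(w)$. Lemmas 1 and 2 give

$$|\log Z_n-\log Z_{n-1}|\le\frac{|Z_n-Z_{n-1}|}{\mathbb EF(w)}\le\frac{c_K}N\sum_{l\ge0}\beta_{l+1}^2\sum_{j>l}b_jt_j(N)\le\frac{c_K}N\sum_{j\ge1}2^{-j/3}t_j(N).$$

Sum over $n$, apply (4), and take the supremum over $\mathcal Q$:

$$|\log C_N-\log W_N|\le\frac{cJ}K+c_K\sum_{j\ge1}2^{-j/3}t_j(N).$$

With $K=1$, inequality (3) yields (a). For fixed $K$, the series tends to zero by dominated convergence. Letting $N\to\infty$ and then $K\to\infty$ yields (b).

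*2. Part (c).* Put $a=N^{-3/(3\rho+4)}$ and $\lambda=a^{-1/3}\ge1$. Let $\mathcal N$ contain one point $p_v$ from each cell $v$ of an optimal partition at scale $a$. The entropy of $\mathcal N$ at scale $t$ is at most $H(\max(t,a))$, so (a) gives

$$|\log C_N(\mathcal N)-\log W_N(\mathcal N)|=O(a^{1/3-\rho}).$$

Now let $\mathcal Q\supset\mathcal N$, and let $w$ be the likelihood vector of $N$ observations of a single kind. Consider $\Xi_v=\max_{p\in v\cap\mathcal Q}\log(w_p/w_{p_v})$ under the law with density $w_{p_v}$.

Each log-ratio has nonpositive mean, and the centered process has sub-Gaussian increments for the metric $\sqrt ND$. By Dudley's bound, the mean of $\Xi_v$ is at most $\mu=O(\sqrt N\,a^{1-\rho/2})$. The bounded differences inequality in the real case, and Gaussian concentration in the other, give

$$\mathbb E\big[w_{p_v}e^{\lambda\Xi_v}\big]\le e^{\lambda\mu+\lambda^2Na^2/2}.$$

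These standard inequalities can be found in [21]. Apply $e^\Xi\le e^t(1+e^{\lambda(\Xi-t)})$ with $t=\mu+H(a)/\lambda+\lambda Na^2/2$, and sum the second term over the cells:

$$\mathbb E\max_{\mathcal Q}w\le e^t\Big(\mathbb E\max_{\mathcal N}w+1\Big)\le2e^t\,\mathbb E\max_{\mathcal N}w.$$

All three terms of $t$ are $O(a^{1/3-\rho})$. Passing from $\mathcal N$ to $\mathcal P$ thus changes both complexities by $O(a^{1/3-\rho})=O(N^{(3\rho-1)/(3\rho+4)})$. ∎

## III. Asymptotic Expansions and the Price of Kinks

Theorem 1 turns the expansion of the stochastic complexity into a problem of Gaussian geometry. For parametric models we use the following condition.

**Assumption 1 (Hölder Log-Likelihood).** The set $\Theta\subset\mathbb R^k$ is compact, and $D(p_\theta,p_{\theta'})\le L|\theta-\theta'|^\gamma$ for some $L,\gamma>0$.

It gives $H(a)=O(\log(1/a))$ as $a\to0$, so $C_N\sim W_N$ by Theorem 1(b).

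### A. Lipschitz Kinks

Suppose that $u(\theta)=2\sqrt{p_\theta}$ is Lipschitz as a map into $L^2(\nu)$, which is automatic when $\gamma=1$. A Lipschitz extension of $u$ to $\mathbb R^k$ is differentiable almost everywhere. The Gram matrix of its partial derivatives is the Fisher information $\mathcal I(\theta)$. Let $n(\theta)$ be the number of $\theta'\in\Theta$ with $u(\theta')=u(\theta)$.

**Theorem 2 (Rissanen's Expansion Without Smoothness).** *Under Assumption 1, if $u$ is Lipschitz, then*

$$\lim_{N\to\infty}\Big(\frac{2\pi}N\Big)^{k/2}C_N=\mathcal H^k\big(u(\Theta)\big)=\int_\Theta\frac{\sqrt{\det\mathcal I(\theta)}}{n(\theta)}\,d\theta.$$

*Proof.* By Theorem 1(b), it suffices to prove the first equality for $W_N$. This is done in Appendix B by cutting $u(\Theta)$ into almost flat pieces. The second equality is the area formula for Lipschitz maps into metric spaces [22]. ∎

**Remark 2 (Scope).** Consider $p_\theta(y\mid z)\propto e^{-\mathrm{loss}(y,f_\theta(z))}$, with covariates $z$ of known law. Theorem 2 applies when the loss is uniformly Lipschitz in its second argument and $f_\theta(z)$ is uniformly Lipschitz in $\theta$. This includes the absolute, quantile, Huber, hinge and logistic losses, with linear predictors or ReLU networks on bounded inputs. If redundant parameters make $\det\mathcal I$ vanish almost everywhere, the theorem says only that $C_N=o(N^{k/2})$.

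### B. Cusps and Pickands' Constant

For $0<\alpha\le2$, let $B_\alpha$ be fractional Brownian motion with $\operatorname{Var}B_\alpha(t)=|t|^\alpha$. Pickands' constant is

$$\mathsf P_\alpha=\lim_{T\to\infty}\frac1T\,\mathbb E\sup_{0\le t\le T}e^{\sqrt2B_\alpha(t)-t^\alpha}\in(0,\infty).$$

Its known values are $\mathsf P_1=1$ and $\mathsf P_2=\pi^{-1/2}$.

**Theorem 3 (Expansion for Rough Location Families).** *Let $p_\theta=f(\cdot-\theta)$ satisfy Assumption 1 on an interval $\Theta$ of positive length. Suppose that $d(p_\theta,p_{\theta+t})^2$ is regularly varying at $t=0$ with index $\alpha\in(0,2]$. Choose $\delta_N\downarrow0$ with $N\,d(p_\theta,p_{\theta+\delta_N})^2\to2$. Then*

$$\log C_N=\log\frac{|\Theta|}{\delta_N}+\log\mathsf P_\alpha+o(1).$$

*Proof.* We use Pickands' theorem [23] in the form due to Qualls and Watanabe [24].

**Pickands' Theorem:** *Let $\xi$ be a continuous centered stationary Gaussian process with unit variance and correlation $r(t)<1$ for $t\ne0$. Suppose $1-r$ is regularly varying at $0$ with index $\alpha\in(0,2]$. If $q(s)\downarrow0$ satisfies $s^2(1-r(q(s)))\to1$, then, as $s\to\infty$,*

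$$\mathbb P\Big(\sup_{[0,T]}\xi>s\Big)\sim\frac{\mathsf P_\alpha T}{q(s)}\cdot\frac{e^{-s^2/2}}{s\sqrt{2\pi}}.$$

The field in (2) is stationary, with $1-r=d^2/8$. A density cannot be periodic, so $r(t)<1$ for $t\neq0$. With $\lambda=2\sqrt N$,

$$W_N=\int_{\mathbb R}\lambda e^{\lambda s-\lambda^2/2}\,\mathbb P\Big(\sup_\Theta\xi>s\Big)\,ds.$$

For any fixed $s_0$, the range $s\le s_0$ contributes $o(1)$. For large $s$, the integrand is asymptotic to the $\mathcal N(\lambda,1)$ density multiplied by $\mathsf P_\alpha|\Theta|\lambda/(sq(s))$. Since $q$ is regularly varying, $W_N\sim\mathsf P_\alpha|\Theta|/q(\lambda)$. Finally $q(2\sqrt N)\sim\delta_N$, and Theorem 1(b) applies. ∎

**Corollary 1 (The Price of a Cusp).** *Let $f(x)\propto e^{-|x|^\kappa}$ with $0<\kappa\le1$. Then $\log C_N-\log|\Theta|$ equals, up to $o(1)$,*

$$\begin{cases}\dfrac12\log\dfrac N{2\pi}+\dfrac12\log\dfrac{\kappa^2\,\Gamma(2-1/\kappa)}{\Gamma(1/\kappa)},&\kappa>\frac12,\\[3mm] \dfrac12\log\dfrac N{2\pi}+\dfrac12\log\log N-\log4,&\kappa=\frac12,\\[3mm] \dfrac1{1+2\kappa}\log\dfrac{NA_\kappa}{4\,\Gamma(1+1/\kappa)}+\log\mathsf P_{1+2\kappa},&\kappa<\frac12,\end{cases}$$

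*where $A_\kappa=\int_{\mathbb R}(|y-1|^\kappa-|y|^\kappa)^2dy$.*

*Proof.* Assumption 1 holds with $\gamma=\kappa$, and $f(0)=1/(2\Gamma(1+1/\kappa))$. By the mean value theorem,

$$d(p_\theta,p_{\theta+t})^2=f(0)\int e^{-\omega(x)}\big(|x-t|^\kappa-|x|^\kappa\big)^2dx,$$

with $\omega(x)$ between $|x|^\kappa$ and $|x-t|^\kappa$.

For $\kappa<\frac12$, the substitution $x=ty$ and dominated convergence give $d^2\sim f(0)A_\kappa t^{1+2\kappa}$. For $\kappa=\frac12$, the range $2t<|x|<1$ gives $d^2\sim\frac18t^2\log(1/t)$, since the rest contributes $O(t^2)$. For $\kappa>\frac12$, the derivative of $\sqrt f$ is square integrable, so

$$d^2/t^2\to\kappa^2\int|x|^{2\kappa-2}f(x)\,dx=\frac{\kappa^2\Gamma(2-1/\kappa)}{\Gamma(1/\kappa)}.$$

Solve for $\delta_N$ in each case and apply Theorem 3. ∎

### C. Infinitely Many Kinks

**Theorem 4 (Exact Leading Term for a Lipschitz Class).** *For $0<L<2$, let $\mathcal P_L$ consist of the densities $p$ on $[0,1]$ for which $2\sqrt p$ is $L$-Lipschitz. Then*

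$$\log C_N(\mathcal P_L)=\Big(\frac{L^2N}2\Big)^{1/3}+O(N^{2/7}).$$

*Proof.* Each $u_p$ takes the value 2 somewhere, so $u_p\ge2-L>0$. The standard entropy bound for Lipschitz functions gives $H(a)=O(1/a)$. By Theorem 1(c), $\log C_N=\log W_N+O(N^{2/7})$.

Let $\mathcal Z$ be the set of $L$-Lipschitz functions on $[0,1]$ that vanish at $0$, and let $\Pi$ be the orthogonal projection onto functions of mean zero. Every $v\in\Pi\mathcal Z$ has $\|v\|_\infty<1$, so $v+(4-\|v\|_2^2)^{1/2}$ is positive and equals $u_p$ for some $p\in\mathcal P_L$.

Thus $u(\mathcal P_L)$ and $\mathcal Z$ both project onto $\Pi\mathcal Z$. Both also lie in the orthogonal sum of $\Pi\mathcal Z$ and a segment of length 4. By (W1) and multiplicativity,

$$\log W_N=\log W(\sqrt N\mathcal Z)+O(\log N).$$

Kabluchko and Zaporozhets [25] computed $V_j(\mathcal Z)=L^j\pi^{j/2}/\Gamma(1+3j/2)$. By (W3) and the standard asymptotics of the Mittag-Leffler function,

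$$W(\sqrt N\mathcal Z)=\sum_{j\ge0}\frac{(L^2N/2)^{j/2}}{\Gamma(1+3j/2)}\sim\frac23\exp\big((L^2N/2)^{1/3}\big).\qquad∎$$

## IV. Limits of the Equivalence and Discussion

### A. Jumps in the Likelihood

Let $p_\theta(x)=e^{-(x-\theta)}\mathbf 1\{x\ge\theta\}$ for $\theta\in[0,T]$. Direct integration gives $C_N=1+NT$. The Hellinger affinity is $e^{-|\theta-\theta'|/2}$, so the Gaussian calculation in Theorem 3 gives $W_N\sim2NT$. Formula (2) is off by $\log2$.

Here the maximum likelihood estimator $\min(T,x_1,\dots,x_N)$ is Lipschitz and piecewise linear. Its Clarke Jacobians are surjective whenever its value is interior to $[0,T]$, which is the type of regularity studied in [6]. Regularity of the estimator alone therefore ensures neither (1) nor (2).

### B. Growth of the Entropy

**Proposition 1 (Necessity of an Entropy Condition).** *For every $\rho>1$ there is a model with $H(a)=O(a^{-\rho})$ and $\limsup_N(\log W_N-\log C_N)=\infty$. If $\rho>2$, it has $C_N<\infty=W_N$ for every $N$.*

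The proof is in Appendix C. The threshold 2 in Theorem 1(c) is therefore sharp. The critical exponent for accuracy $o(1)$ lies between $\frac13$ and $1$, and we have not determined it.

## V. Conclusion

Under an entropy condition, the stochastic complexity of a model is determined to $o(1)$ by its Hellinger geometry. Rissanen's expansion is the case in which that geometry is rectifiable, which is why Lipschitz kinks are free. Sharp cusps raise its dimension, and Pickands' constant then takes the place of the Gaussian normalizing factor.

Two problems remain. The first is the critical entropy exponent in Theorem 1(b). The second is the extension to unbounded log-likelihood ratios, such as those of Gaussian regression with random covariates. Section IV-A shows that such an extension needs a condition of Lindeberg type.

## Appendix A: Proof of Lemma 1

Write $R=\sum_l\beta_{l+1}^2\langle\tau\rangle_l$. Put $\bar\ell=\langle\ell_p\rangle$, $\Delta_p=\ell_p-\bar\ell$, and

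$$f(t)=\frac{F(we^{t\Delta})}{F(w)},\qquad\psi_v(t)=\log\frac{F_v(we^{t\ell})}{F_v(w)},\qquad0\le t\le1.$$

Then $F(we^\ell)/F(w)=e^{\bar\ell}f(1)$. A superscript $t$ on a bracket means that the descent uses the weights $we^{t\ell}$.

*1. Derivatives.* Let $v\in\mathcal T_{l-1}$, and let $\mathrm E$ and $\operatorname{Cov}$ refer to its random child $v'$. Differentiating the recursion for $F_v$ gives

$$\psi_v'=\mathrm E\psi_{v'}',\qquad\psi_v''=\mathrm E\psi_{v'}''+\beta_l\,\mathrm E(\psi_{v'}'-\psi_v')^2,$$

$$\psi_v'''=\mathrm E\psi_{v'}'''+3\beta_l\operatorname{Cov}(\psi_{v'}',\psi_{v'}'')+\beta_l^2\,\mathrm E(\psi_{v'}'-\psi_v')^3.$$

Thus $\psi_v'$ is the conditional mean of $\ell_p$ given that the descent visits $v$. For $l\ge1$, let $\zeta_l$ be the increment of this martingale at level $l$, and put $\zeta_0=\langle\Delta_p\rangle^t$. Unrolling the recursions gives $f(0)=1$, $f'(0)=0$, $f''(0)=\sum_{l\ge1}\beta_l\langle\zeta_l^2\rangle$, and

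$$\frac{f'''(t)}{f(t)}=\sum_{l\ge0}\beta_l^2\langle\zeta_l^3\rangle^t+3\sum_{0\le l<j}\beta_l\beta_j\langle\zeta_l\zeta_j^2\rangle^t.$$

From $xy^2\le x^3+y^3$ for $x,y\ge0$, we get

$$\beta_l\beta_j|\zeta_l|\zeta_j^2\le(\beta_l/\beta_j)^{1/3}\big(\beta_l^2|\zeta_l|^3+\beta_j^2|\zeta_j|^3\big).$$

Since $\beta_l/\beta_j\le2^{-(j-l)/3}$, summation and Jensen's inequality yield

$$|f'''(t)|\le c\,f(t)\Big(\langle|\Delta_p|^3\rangle^t+\sum_{l\ge0}\beta_{l+1}^2\langle|\ell_p-\ell_q|^3\rangle_l^t\Big).\tag{8}$$

Also, $|\Delta_p|^3$ is at most the average of $|\ell_p-\ell_q|^3$ over $q$ drawn at $t=0$.

*2. Change of weights.* Call a nonnegative random variable *tame* if it is bounded by $c_K$ in the real case, and if each of its moments is bounded in terms of $D_0$, $K$ and the order in the Gaussian case. A product of two tame variables is tame. For tame $Y$,

$$\mathbb E\big[Y|\ell_p-\ell_q|^3\big]\le c_K\,\tau(p,q).\tag{9}$$

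In the real case this is immediate. In the Gaussian case it follows from the Cauchy–Schwarz inequality and $d^3\le c\tau$. The latter holds because $d^2\le e^{D_0}\int\log^2(p/q)\,p_0\,d\nu$.

We claim that the probability of any fixed leaf or pair at time $t$, divided by its probability at time $0$, is tame. The logarithm of this ratio is a sum of terms $\beta_l(\psi_{v'}-\psi_v)$, at most two for each $l$, with $v'$ a child of $v\in\mathcal T_{l-1}$. Note that $\sum_l\beta_lb_{l-1}\le cK$. In the real case $|\psi_{v'}-\psi_v|\le b_{l-1}$, which proves the claim.

In the Gaussian case, regard $\psi_v$ as a function of a standard Gaussian vector in the span of $\{u_p:p\in\mathcal Q\}$. Its gradient is $t$ times a convex combination of $\{u_p:p\in v\}$, so $\psi_{v'}-\psi_v$ is $b_{l-1}$-Lipschitz. By the recursion for second derivatives, the Laplacians of $\psi_v$ and $\psi_{v'}$ lie between $0$ and

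$$\sum_{j\ge l}\beta_jb_{j-1}^2\le cKb_{l-1}.$$

The two functions agree at the origin, so the heat equation gives $|\mathbb E(\psi_{v'}-\psi_v)|\le cKb_{l-1}$. The logarithm of the ratio is thus $cK$-Lipschitz with mean at most $cK^2$, and Gaussian concentration proves the claim.

The same reasoning shows that $e^{\ell_p}$, $e^{\bar\ell}$ and $e^{\bar\ell}f(t)$ are tame. Together with (8) and (9), this gives $\mathbb E[e^{\bar\ell}|f'''(t)|]\le c_KR$.

*3. Expansion.* From here on, all brackets are taken at $t=0$, and $O(R)$ denotes a term bounded by $c_KR$. Taylor's formula for $f$ and for the exponential gives

$$\frac{\mathbb EF(we^\ell)}{F(w)}=\mathbb E\Big[e^{\bar\ell}\Big(1+\frac12\sum_{l\ge1}\beta_l\langle\zeta_l^2\rangle\Big)\Big]+O(R),$$

$$1=\mathbb E\big[e^{\bar\ell}\langle e^{\Delta_p}\rangle\big]=\mathbb E\Big[e^{\bar\ell}\Big(1+\frac12\sum_{l\ge1}\langle\zeta_l^2\rangle\Big)\Big]+O(R).$$

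Subtract the two, and use $\langle(\ell_p-\ell_q)^2\rangle_l=2\sum_{j>l}\langle\zeta_j^2\rangle$:

$$\frac{\mathbb EF(we^\ell)}{F(w)}=1+\frac14\sum_{l\ge0}(\beta_{l+1}-\beta_l)\big\langle\mathbb E\big[e^{\bar\ell}(\ell_p-\ell_q)^2\big]\big\rangle_l+O(R).$$

By the mean value theorem, $e^{\bar\ell}(\ell_p-\ell_q)^2$ differs from $4(e^{\ell_p/2}-e^{\ell_q/2})^2$ by at most

$$(e^{\bar\ell}+e^{\ell_p}+e^{\ell_q})\,(|\Delta_p|+|\Delta_q|)\,(\ell_p-\ell_q)^2.$$

We have $\beta xy^2\le\beta^{-1}x^3+\beta^2y^3$ and $\sum_l\beta_l^{-1}\le c$. By (9), this replacement costs $O(R)$ in total.

Finally, $4\,\mathbb E(e^{\ell_p/2}-e^{\ell_q/2})^2$ equals $d^2$ for a real observation. For a Gaussian one it equals $8(1-e^{-d^2/8})=d^2+O(d^3)$, and $d^3\le c\tau$. ∎

## Appendix B: The Gaussian Limit in Theorem 2

The statement is a Gaussian analogue of Kneser's theorem on Minkowski content [26, 3.2.39]. For $E\subset\Theta$, put

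$$m_N(E)=(2\pi/N)^{k/2}\,W\big(\sqrt Nu(E)\big),\qquad\mathcal E_\theta=e^{\sqrt NG(u(\theta))-N\|u(\theta)\|^2/2}.$$

Constants may now depend on the model. Fix $\epsilon,\eta\in(0,1)$.

*1. Discretization.* If $E,E'\subset\Theta$ and every point of $E$ is within $\epsilon/\sqrt N$ of $E'$, then

$$m_N(E)\le m_N(E')+c\sqrt\epsilon.\tag{10}$$

To see this, cover $\Theta$ by $O(N^{k/2})$ balls of radius $N^{-1/2}$ with centers $\theta_i$. Under the law with density $\mathcal E_{\theta_i}$, the process $t\mapsto\mathcal E_{\theta_i+t/\sqrt N}/\mathcal E_{\theta_i}$ on $|t|\le2$ is Lipschitz in every $L^s$ with $s<\infty$, uniformly in $i$ and $N$. By Kolmogorov's criterion, its $\frac12$-Hölder constant has bounded mean. Summing over the balls proves (10).

*2. Small sets and separated sets.* Let $E\subset\Theta$ be compact. Take a maximal $\epsilon/\sqrt N$-separated subset of the points of $\Theta$ farther than $\epsilon/\sqrt N$ from $E$. By comparing volumes, it has at most $c\epsilon^{-k}N^{k/2}(|\Theta\setminus E|+o(1))$ points. Each point adds at most 1 to $W$, so (10) gives

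$$\limsup_N\big(m_N(\Theta)-m_N(E)\big)\le c\sqrt\epsilon+c\epsilon^{-k}|\Theta\setminus E|.\tag{11}$$

Next, suppose that compact sets $E,E'$ have disjoint images under $u$. Then

$$m_N(E\cup E')=m_N(E)+m_N(E')+o(1).\tag{12}$$

Indeed, by (10) we may replace them by nets with $O(N^{k/2})$ points, at an arbitrarily small cost. For the nets, the defect in additivity of $W$ is at most

$$\sum_{\theta,\theta'}\mathbb E\sqrt{\mathcal E_\theta\mathcal E_{\theta'}}=\sum_{\theta,\theta'}e^{-Nd(p_\theta,p_{\theta'})^2/8}\to0.$$

*3. Almost flat pieces.* By the theorems of Rademacher, Lusin and Egorov, there are finitely many disjoint compact sets $E_i\subset\Theta$ that cover all but measure $\eta$, and invertible $k\times k$ matrices $A_i$, such that each piece is of one of two types:

- *regular:* $e^{-\eta}|A_i(\theta-\theta')|\le d(p_\theta,p_{\theta'})\le e^\eta|A_i(\theta-\theta')|$ on $E_i$;
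- *degenerate:* $d(p_\theta,p_{\theta'})\le|A_i(\theta-\theta')|$ on $E_i$, and $|\det A_i|\le\eta$.

The images of the regular pieces generate a finite partition of their union. Replace each atom by a compact subset of almost the same $\mathcal H^k$-measure, and pull these subsets back to the pieces. After discarding a further set of measure at most $\eta$, we may thus assume that the images of any two regular pieces are equal or disjoint.

By (W1) and (W2), for a regular piece all limit points of $m_N(E_i)$ are within a factor $e^{2k\eta}$ of $\mathcal H^k(u(E_i))$. The degenerate pieces contribute at most $\eta|\Theta|$ to both $\limsup m_N$ and $\mathcal H^k(u(\Theta))$. The image of the discarded set has $\mathcal H^k$-measure at most $c\eta$.

Since $m_N(E)$ depends only on $u(E)$, we can apply (12) to one piece for each distinct regular image. Combining this with (11) gives

$$\limsup_N\big|m_N(\Theta)-\mathcal H^k(u(\Theta))\big|\le c\sqrt\epsilon+c\epsilon^{-k}\eta.$$

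Let $\eta\to0$ and then $\epsilon\to0$. ∎

## Appendix C: Proof of Proposition 1

*1. One scale.* Let $\nu$ be the law of an i.i.d. sequence $x=(x^1,x^2,\dots)$ of bounded variables with mean $0$, variance $1$ and third moment $-1$. Their cumulant function is $\Lambda(a)=a^2/2-a^3/6+O(a^4)$. For small $a>0$, put

$$p_{a,j}(x)=e^{ax^j-\Lambda(a)},\qquad N=\lceil a^{-2-\rho}\rceil.$$

These densities are at a common distance $d$ from one another, with

$$d^2=8\big(1-e^{2\Lambda(a/2)-\Lambda(a)}\big)=2a^2-a^3+O(a^4).$$

Let $\sigma^2=Nd^2/2$, $M=\lceil e^{2\sigma^2}\rceil$ and $\mathcal P_a=\{p_{a,j}:j\le M\}$. By (W1), $W$ depends only on distances. With independent standard normal variables $g_j$, Jensen's inequality therefore gives

$$\log W_N(\mathcal P_a)\ge\sigma\,\mathbb E\max_{j\le M}g_j-\frac{\sigma^2}2\ge\frac32\sigma^2-O(\log\sigma).\tag{13}$$

On the other side, bounding the maximum by the Euclidean norm gives

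$$\log C_N(\mathcal P_a)\le\frac12\log M+\frac N2\big(\Lambda(2a)-2\Lambda(a)\big)=\frac32\sigma^2-\frac{Na^3}4+O(1+Na^4).$$

The gap is at least $(\frac14-o(1))\,a^{1-\rho}$, which tends to infinity as $a\to0$.

*2. All scales.* Let $\mathcal P=\bigcup_m\mathcal P_{a_m}$, where $a_m$ decreases so fast that $N_ma_{m+1}\le1$ and $\sum_{i<m}M_i\le e^{\sigma_m^2}$. The families after the $m$-th together have $D$-diameter $O(a_{m+1})$, and $\log M_m=O(a_m^{-\rho})$. Hence $H(a)=O(a^{-\rho})$.

At $N=N_m$, the earlier families add at most $e^{\sigma_m^2}$ to $C_N$, and the later ones add at most a constant. Enlarging the model can only increase $W_N$. The gap from Step 1 therefore persists along the sequence $N_m$.

Finally, let $\rho>2$ and fix $N$. The first inequality in (13), applied at this $N$ to the family $\mathcal P_{a_m}$, gives $\log W_N\ge c\sqrt N\,a_m^{1-\rho/2}-o(1)$, which diverges as $m\to\infty$. On the other hand, $C_N\le e^{ND_0}$. ∎
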